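# Worst-Case Error Growth of a Multiplicative Least Squares Algorithm on Exact Data and Its Consequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows how far the surrogate-based multiplicative algorithm of Teng et al. can move away from the true image when the data are exact. The matrix and the data are split into their positive and negative parts, and the two weights of the algorithm are arbitrary but fixed. Its convergence proof yields two bounds on the iterates. When the unknowns have no upper bound, we prove that both are attained up to a constant factor by matrices with eight unit columns. In particular, the error can be arbitrarily large for one fixed start and one fixed true image. Again without an upper bound, we construct matrices with $N$ columns and $1\le|A_{ij}|\le1+\epsilon$ on which the uniform start is within $\epsilon$ of every true pixel, yet the mean absolute error grows to $\exp(cN^{1/4})$. For entries $\pm1$ and equal weights, this error never exceeds $4\epsilon$. We also show that, after pixels are doubled and a bounded number are added, a suitable matrix makes the algorithm turn any positive image into nearly any other. Finally, no stopping rule makes the algorithm a regularization method for all injective compact operators.

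## 1. Introduction

Many reconstruction tasks ask for an image $X\in R^N$ from measurements $Y=AX$, where $A\in R^{M\times N}$. With bounds on the pixels, one is led to the least squares (LS) problem

$$\min_{0\le X\le C}F(X)=\|AX-Y\|^2,\tag{1}$$

where $C=+\infty$ is allowed. For an ill-conditioned or underdetermined system, a small cost says little about the distance to the true image $X^*$. It is therefore important to know what an iteration does to this distance, at least when $Y=AX^*$.

The projected Landweber (PL) method,

$$X^{t+1}=\min\{\max\{X^t-\alpha\nabla F(X^t),0\},C\},\qquad 0<\alpha\le\|A\|^{-2},\tag{2}$$

is nonexpansive, so it never increases $\|X^t-X^*\|$; see Eicke [1] for its use on ill-posed problems. For $A\ge0$, the image space reconstruction algorithm (ISRA) [2] is

$$X_j^{t+1}=X_j^t\frac{(A^TY)_j}{(A^TAX^t)_j}.\tag{3}$$

Eggermont [3] controlled its iterates by a weighted Kullback–Leibler distance to a solution.

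Multiplicative updates for matrices of mixed sign were given in [4, 5], and by Teng et al. [6], whose algorithm is our subject. Put $A^\pm=\max\{\pm A,0\}$ and $Y^\pm=\max\{\mp Y,0\}$, and fix $w_1,w_2>0$ with $w_1+w_2=1$. By Lemma 8 of [6], Algorithm 2 of that paper is

$$X_j^{t+1}=\min\Big\{X_j^t\Big(1-\frac{g_j}{d_j}\Big),\,C_j\Big\},\tag{4}$$

where

$$g=A^T(AX^t-Y),\qquad d=\frac{(A^+)^T(A^+X^t+Y^+)}{w_1}+\frac{(A^-)^T(A^-X^t+Y^-)}{w_2}.\tag{5}$$

Teng et al. proved that the cost decreases, and that the iterates converge if $C=+\infty$ and $F$ is strictly convex. In a simulation with a dense underdetermined signed matrix and exact data, they also observed a steadily decreasing mean square error. They judged the method more stable than PL.

General theory does not explain this observation. The distance estimates for scaled gradient methods in [7, 8] restrict the variation of the scaling, which (4) does not do. The bounds for entropic mirror descent [9] use one step size for all pixels, whereas (4) has a separate, changing denominator for each.

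In this paper, we show that the stability of PL and ISRA is lost in (4), and that the bounds implicit in [6] cannot be improved in order. All examples have exact data and work for any fixed weights.

1. For $C=+\infty$, the bounds behind Lemmas 5 and 6 of [6] are attained up to a constant by matrices with eight unit columns. For every $n\ge2$, in a fixed dimension depending on $n$, the error can grow by the power $1-1/n$ of the condition number. At full column rank, the power $1$ is an upper bound (Theorem 9).
2. For $C=+\infty$, the mean absolute error can grow from at most $\epsilon$ to $\exp(cN^{1/4})$ even if $1\le|A_{ij}|\le1+\epsilon$ (Theorem 13). This cannot happen if the entries are also positive, or if they are exactly $\pm1$ and $w_1=w_2$ (Proposition 3).
3. The first construction can replace a true image by nearly any prescribed one, also in a bounded box (Theorem 14). It also gives an injective compact operator on which the error tends to infinity (Theorem 15).

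We use the known fact that a tiny coordinate recovers slowly under multiplicative dynamics [10]. Successive delays have been chained to prove running time lower bounds for nonconvex problems and potential games [11, 12], and the sensitivity of mirror descent to its start is studied in [13]. Here the cost is a convex quadratic, the start can be uniformly close to a positive solution, and the quantity that grows is the error itself.

## 2. Methodology

Inequalities, absolute values, and logarithms of arrays are entrywise, and $\mathbf 1$ is the all-ones vector. We write $\sigma_{\min}$ for the smallest nonzero singular value of $A$, and $\kappa=\|A\|/\sigma_{\min}$. The symbol $\asymp$ means equality up to positive constant factors.

**Definition 1** (exact problem). Problem (1) is *exact* if $A$ has no zero column and $Y=AX^*$ for a true image with $0<X^*\le C$.

All problems below are exact, and $0<X^0\le C$. The iterates stay positive because $d>g$ and $d>0$. With $H=\operatorname{diag}(X_j^t/d_j)$, the step before truncation is $X^t-Hg$. The surrogate inequality of [6, Section 2.2] states that

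$$A^TA\preceq H^{-1},\qquad\text{equivalently}\qquad AHA^T\preceq I.\tag{6}$$

In particular, $H_{jj}\le1$ if the columns have unit length.

We first record what holds for every matrix, then identify two stable classes, and then introduce the system used in all our examples.

### 2.1. Any A

The next proposition is the quantitative content of Lemmas 5 and 6 of [6].

**Proposition 2.** *If $A$ has unit columns, then*

$$\|X^t-X^0\|^2\le tF(X^0).\tag{7}$$

*If $A$ has full column rank, then*

$$\|X^t-X^*\|^2\le F(X^0)/\sigma_{\min}^2\le\kappa^2\|X^0-X^*\|^2.\tag{8}$$

*Proof.* Let $\Delta=X^{t+1}-X^t$. With or without truncation, $g_j\Delta_j\le-\Delta_j^2/H_{jj}$. Hence (6) gives
$$F(X^t)-F(X^{t+1})=-2g^T\Delta-\|A\Delta\|^2\ge\Delta^TH^{-1}\Delta.$$
For unit columns, the right side is at least $\|\Delta\|^2$, and summation with the Cauchy–Schwarz inequality gives (7). The bound $F(X^t)\le F(X^0)$ gives (8). □

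### 2.2. Nonnegative Matrices and Sign Matrices

Part (a) below is essentially due to Eggermont [3], and part (b) follows from the same computation.

**Proposition 3.** *Suppose that either (a) $A\ge0$ and $b=A^TY$, or (b) all $A_{ij}=\pm1$, $w_1=w_2$, and $b=\mathbf 1$. Then*
$$D(X)=\sum_jb_j\big(X_j^*\log(X_j^*/X_j)+X_j-X_j^*\big)$$
*does not increase along (4). If moreover $X^0=\mathbf 1$, $1\le X^*\le1+\epsilon$, and $1\le|A_{ij}|\le1+\epsilon$ with $\epsilon\le1$, then $\|X^t-X^*\|_1/N\le4\epsilon$ for all $t$.*

*Proof.* Consider a positive step $Z=X-Hg$ that satisfies (6) and has the form $Z_j=X_j/(1+g_j/(sb_j))$ for a scalar $s>0$. Then $b_j(Z_j-X_j)=-Z_jg_j/s$. Since $\log(1+y)\le y$,
$$s\,[D(Z)-D(X)]\le g^T(X^*-Z)=-\|AX-Y\|^2+g^THg\le0.$$

In case (a), ISRA is such a step with $s=1$. The untruncated update (4) is $w_2X+w_1Z$, and $D$ is convex. In case (b), $d=|A|^T(|A|X+|Y|)+g=s\mathbf 1+g$ for a scalar $s>0$, so the untruncated update is itself such a step. Truncation at $C\ge X^*$ cannot increase $D$.

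Under the additional hypotheses, the $b_j$ differ by a factor of at most 2, and $D(\mathbf 1)\le\frac12\epsilon^2\sum_jb_j$. Put $e_j=|\sqrt{X_j^t}-\sqrt{X_j^*}|$. The $j$th term of $D(X^t)$ is at least $b_je_j^2$, so $\sum_je_j^2\le N\epsilon^2$. The claim follows from $|X_j^t-X_j^*|\le2\sqrt2\,e_j+e_j^2$. □

For $A\ge0$ with unit columns, we also have $\|X^t\|\le\|AX^t\|\le\|X^*\|_1+\|X^0-X^*\|_1$. Thus the iterates are bounded independently of the matrix.

### 2.3. A Chain of Equations

**Definition 4** (chain). The unknowns are $x=(a,u,z)$, consisting of a *source* $a\in R^m$, *links* $u\in R^n$, and an *output* $z\in R^p$. For $\epsilon>0$ and a positive vector $\zeta$, the start and the true image are
$$x^0=(\mathbf 1,\mathbf 1,\zeta),\qquad x^*=((1+\epsilon)\mathbf 1,\mathbf 1,\zeta).$$
Let $\bar a$ be the mean of $a$. Given $q\in R^p$ and $0<\lambda<1$, put
$$f_0=\frac2\epsilon(1+\epsilon-\bar a),\quad f_j=1-u_j\ \ (1\le j\le n),\quad f_{n+1}=q^T(z-\zeta),\quad f_{n+2}=0,$$
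and $r_j=f_j-\lambda f_{j+1}$. Given $h_0,\dots,h_n>0$ and $h_{n+1}\ge0$, the *chain matrix* $B$ has one row for each square in

$$\|B(x-x^*)\|^2=\sum_{j=0}^{n+1}h_jr_j^2+h_{n+1}\sum_{i=1}^m(a_i-\bar a)^2.\tag{9}$$

Rows of weight zero are omitted.

In every application, the $a_i$ remain equal by symmetry, so the last sum does not contribute to the gradient. We call $\phi_j=h_jr_j$ the *flux* through equation $j$. The components of $B^TB(x-x^*)$ are

$$g(a_i)=-\frac{2\phi_0}{m\epsilon},\qquad g(u_j)=\lambda\phi_{j-1}-\phi_j,\qquad g(z_i)=(\phi_{n+1}-\lambda\phi_n)q_i.\tag{10}$$

**Lemma 5.** *Let $x$ start at $x^0$, remain positive with equal source entries, and evolve by steps $x\mapsto x-HB^TB(x-x^*)$. Suppose that each $H$ is positive diagonal with $BHB^T\preceq I$. Then all $r_j\ge0$, and*

$$0\le f_0\le2,\qquad 0\le f_j\le1\ \ (1\le j\le n),\qquad 0\le f_{n+1}\le1/\lambda.\tag{11}$$

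*If $h_{n+1}=0$, each $q_iz_i$ is nondecreasing. The same conclusions hold for a flow $\dot x=-H(t)B^TB(x-x^*)$ with any continuous positive diagonal $H(t)$.*

*Proof.* Let $\tau_j=\nabla f_j^TH\nabla f_j\ge0$ and $\phi_{-1}=\phi_{n+2}=0$. The $f_j$ involve disjoint unknowns, so a step changes $f_j$ by $\tau_j(\lambda\phi_{j-1}-\phi_j)$. The new value of $r_j$ is therefore
$$\big[1-h_j(\tau_j+\lambda^2\tau_{j+1})\big]r_j+\lambda\tau_j\phi_{j-1}+\lambda\tau_{j+1}\phi_{j+1}.$$
The bracket is a diagonal entry of $I-BHB^T$, so it is nonnegative. Initially $r=(2,0,\dots,0)$, and hence $r\ge0$ always. For the flow, $r$ solves a linear system with nonnegative off-diagonal coefficients, which also preserves $r\ge0$.

Thus $f_j\ge\lambda f_{j+1}\ge0$. Moreover, $f_0$ does not increase, and positivity of $u$ gives $f_j\le1$ for $1\le j\le n$. This proves (11). The statement on $q_iz_i$ follows from (10). □

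The idea behind both constructions is as follows. Flux entering a link lowers $\log u_j$, and flux leaving it raises $\log u_j$ again, in each case at a rate inversely proportional to the denominator. If the denominator grows in between, the link must pass on more flux than it received.

## 3. Matrices with Unit Columns

Put $W=1/w_1+1/w_2$ and $\beta=8^{-n}/2$.

**Assumption 6.** We take $C=+\infty$ and a chain with the following properties:

1. $n\ge2$, $\lambda=1/2$, and $h_j=8^{-j}h$ for $0\le j\le n$;
2. $m\epsilon^2\ge E:=56(n+2)W/\beta$;
3. either $h_{n+1}=0$, or $p=1$, $q>0$, and $0<h_{n+1}\le h_n/8$;
4. $\sum_i|q_i|(1+\zeta_i)\le G$, and $h>0$ is sufficiently small in terms of $n,m,\epsilon,W,G$.

For small $h$, every column of $B$ has length at most $1/2$. Let $S$ be the nonnegative matrix whose rows are the linear forms $(u_j+u_{j+1})/4$ for $1\le j<n$, together with one form $s_ix_i$ for each unknown. Choose $s_i>0$ so that $\|B_{*i}\|^2+2\|S_{*i}\|^2=1$; then $1/4\le s_i^2\le1/2$. Define

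$$A=\begin{pmatrix}B&0\\0&B\\S&-S\\-S&S\end{pmatrix},\qquad X^0=\binom{x^0}{x^0},\qquad X^*=\binom{x^*}{x^*}.\tag{12}$$

This matrix has unit columns. By symmetry, the iterates have the form $X^t=(x^t,x^t)$. On each half, $g$ is given by (10), and

$$d=WS^TSx+d^B,\qquad 0\le d^B\le W|B|^T|B|(x+x^*),\tag{13}$$

where $d^B$ is the denominator (5) of the chain alone. Lemma 5 applies by (6).

Let $K=3(4+4/\epsilon+2G)$. We may assume that $Kh\le1/8$ and $KGh\le1/2$.

**Lemma 7.** *With $u_0=u_{n+1}=0$, at every iteration*

$$\frac{W}{16}u_{j-1}\le d(u_j)\le W\big(\max\{u_{j-1},u_j,u_{j+1}\}+Kh\big),\tag{14}$$

$$\frac W2(1-G^2h)z_i\le d(z_i)\le\frac W2z_i+WKGh.\tag{15}$$

*If $f_{j-1}\ge7/8$, then $g(u_j)\ge\beta h$. For $j\ge2$, no step multiplies $u_j$ by more than $1+h$.*

*Proof.* In both cases of Assumption 6(3), Lemma 5 gives $q_i(z_i-\zeta_i)\ge0$. Hence $\sum_i|q_i|(z_i+\zeta_i)\le2+2G$. Together with (11), this gives $|\nabla f_j|^T(x+x^*)\le K/3$ for every $j$. Thus $d^B(u_j)\le WKh$ and $d^B(z_i)\le WKh|q_i|$. Now (14) and (15) follow from (13) and the definition of $S$.

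By (10) and (11),
$$g(u_j)=h_j\big(4f_{j-1}-3f_j+\tfrac12f_{j+1}\big)\ge h_j(4f_{j-1}-3).$$
This is at least $\beta h$ when $f_{j-1}\ge7/8$. For $j\ge2$, it is always at least $-4h_ju_{j-1}$. Then (14) gives $-g(u_j)/d(u_j)\le64h_j/W\le h$. □

**Lemma 8.** *There are integers $t_0\asymp h^{-1}$ and $L\asymp h^{-n}$ such that $u_n^t\le Kh$ for $t_0\le t\le t_0+L$.*

*Proof.* Let $\ell=\lceil6W/(\beta h)\rceil\le7W/(\beta h)$. Since $H_{jj}\le1$ and $\phi_0\le2h$, a step lowers $f_0$ by at most $8h/(m\epsilon^2)$. By the choice of $E$, we have $f_0\ge1$ up to time $(n+2)\ell$. We first work in this time range.

We have $d(u_j)\le2W$. Whenever $f_{j-1}\ge7/8$, link $j$ is therefore multiplied by at most $1-\beta h/(2W)$, and $\ell$ such steps bring it below $e^{-3}<1/8$. By induction, $u_j\le1/8$ from time $j\ell$ on.

From time $n\ell$ on, all links decrease. By (14), their maximum $U$ falls by at least $\beta hU/(W(U+Kh))$ per step. This is at least $\beta h/(2W)$ while $U\ge Kh$. Hence, with $t_0=(n+1)\ell$, all links are at most $Kh$ on $[t_0,t_0+\ell]$.

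Set $L_1=\ell$. Suppose that $j<n$ and that $u_j,\dots,u_n\le Kh$ on $[t_0,t_0+L_j]$. On this interval, every link $i>j$ has $g(u_i)\ge\beta h$ and $d(u_i)\le2WKh$. At its end, therefore,
$$u_i\le Kh\exp\big(-\beta L_j/(2WK)\big).$$
Afterwards, $\log u_i$ rises by at most $h$ per step. Thus $u_{j+1},\dots,u_n\le Kh$ on $[t_0,t_0+L_{j+1}]$, where
$$L_{j+1}=L_j+\lfloor\beta L_j/(2WKh)\rfloor\asymp L_j/h.$$
Take $L=L_n$. □

**Theorem 9.** *Fix $w_1,w_2$, $n\ge2$, $\epsilon>0$, and $m$ with $m\epsilon^2\ge E$. Let $N=2(m+n+1)$, $C=+\infty$, and $X^0=\mathbf 1$. Let $X^*$ have $2m$ entries equal to $1+\epsilon$ and all others equal to $1$. There is $c>0$ such that the following hold for every sufficiently small $h>0$.*

*(i) There are a matrix with unit columns, full column rank, and $\kappa\asymp h^{-n/2}$, and a time $T$, such that*
$$\|X^T-X^0\|^2\ge c\,TF(X^0),\qquad\|X^T-X^*\|^2\ge c\,\frac{F(X^0)}{\sigma_{\min}^2},\qquad\|X^T-X^*\|\ge c\,\kappa^{1-1/n}.$$

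*(ii) There is a rank-deficient matrix with unit columns and $\kappa\asymp h^{-1/2}$ such that $\|X^t-X^*\|\ge c\,\kappa^{n-1}$ for all sufficiently large $t$.*

*Proof.* Use (12) with $p=1$, $\zeta=1$, $q=h^{(n-1)/2}$, and $G=2$. Take $h_{n+1}=h_n/8$ in (i) and $h_{n+1}=0$ in (ii).

Write $f=f_{n+1}=q(z-1)$. Since $z\ge1$, (15) shows that the step size $H_z=z/d(z)$ lies in $[1/W,1]$. On the interval of Lemma 8 we have $f_n\ge7/8$, so
$$f^{t+1}-f^t=q^2H_z\Big[\frac{h_n}2\Big(f_n-\frac{f^t}2\Big)-h_{n+1}f^t\Big]\ge\frac38q^2H_zh_n(1-f^t).$$
Here $q^2H_zh_n\asymp h^n$, and the interval has length $L\asymp h^{-n}$. Over this interval, $\max\{1-f,0\}$ is thus multiplied by at most a constant less than one. At $T=t_0+L$, the value of $f$ is bounded below by a positive constant, and so

$$(z^T-1)^2\ge c'h^{1-n}.\tag{16}$$

Both the initial and the true value of $z$ are 1. Also $F(X^0)=8h$ and $T\asymp h^{-n}$.

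It remains to find the singular values. The matrix $A^TA$ acts as $B^TB$ on vectors $(x,x)$, and as $B^TB+4S^TS\succeq I$ on vectors $(x,-x)$. Moreover, $1\le\|A\|\le\sqrt N$.

In (i), $B=\sqrt h\,B_0\operatorname{diag}(1,\dots,1,q)$, where $B_0$ is independent of $h$. It is injective, because its rows determine $f_{n+1},\dots,f_0$ successively and all $a_i-\bar a$. Thus $\sigma_{\min}^2\asymp hq^2=h^n$, and all three inequalities follow from (16).

In (ii), the $n+1$ rows of $B$ remain independent when the output column is deleted, and the remaining matrix is $\sqrt h$ times a fixed one. Thus $\sigma_{\min}^2\asymp h$. By Lemma 5, $z$ never decreases, so (16) persists. □

Taking $n=2$, $m=1$, and $\epsilon=\sqrt E$ gives the announced example with eight unknowns. A large $m$ allows $\epsilon$ to be as small as desired. Part (i) shows that no power of $\kappa$ below the first can bound the error growth at full rank, even with a constant that depends on the dimension. Part (ii) shows that no fixed power can do so without full rank.

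## 4. Matrices with Entries of Nearly Equal Size

In Section 3, the denominator of a link changes by a large factor relative to the others. We now keep all denominators nearly equal and let their ratio oscillate many times. The oscillation comes from a separate block of unknowns $v$, which we call the *clock*.

Fix $0<\epsilon\le1$. Constants in this section depend only on $\epsilon$. Let $k$ be a large integer, and let $m=O(k)$ be the least integer with

$$\frac{m\epsilon}2\log\Big(1+\frac\epsilon4\Big)\ge4k.\tag{17}$$

**Lemma 10.** *There are vectors $V_0,\dots,V_{2k-1}$ and $v^*$ of dimension $O(k^2)$, with $0<V_j\le2$ and $1\le v^*\le1+\epsilon$, such that*

$$(\log V_i)^T(V_j-v^*)=0\quad(i\le j),\qquad\mathbf 1^T(V_{j-1}-V_j)\ge k^{3/2}-O(k)\quad(j\text{ odd}).\tag{18}$$

*Proof.* Write the sequence as $P_1,Q_1,\dots,P_k,Q_k$. Put
$$\gamma_i=k^{3/2}\log(1+k^{-1/2})+(i-1)\log2\le2k.$$
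By (17), there is $\epsilon_i\in(0,\epsilon/2]$ with $m\epsilon_i\log(1+\epsilon_i)=\gamma_i(2-e^{-\gamma_i})$. We use three kinds of coordinates.

- There are $k^2$ coordinates equal to $1+k^{-1/2}$ in every $P_i$, and equal to 1 in every $Q_i$ and in $v^*$.
- There are $k$ single coordinates. The $i$th equals $e^{-\gamma_i}$ in $P_i$, equals 2 in $P_l$ for $l>i$, and equals 1 in all other vectors, including $v^*$.
- There are $k$ groups of $m$ coordinates. Group $i$ equals 1 before $P_i$, equals $1+\epsilon_i$ in $P_i$, and equals $1+2\epsilon_i$ in all later vectors and in $v^*$.

The vector $\log Q_i$ is supported on groups $1,\dots,i$, where $Q_i$ and all later vectors agree with $v^*$. For $l\ge i$, the vector $Q_l-v^*$ is supported on groups beyond $l$, where $\log P_i=0$. The remaining inner products are
$$(\log P_i)^T(P_l-v^*)=\gamma_i-\gamma_i=0\qquad(l>i),$$
$$(\log P_i)^T(P_i-v^*)=\gamma_i+\gamma_i(1-e^{-\gamma_i})-m\epsilon_i\log(1+\epsilon_i)=0.$$
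Finally, $\mathbf 1^T(P_i-Q_i)\ge k^{3/2}-1-m\epsilon_i$. □

The first relation in (18) makes the $V_j$ entropy projections of $\mathbf 1$ onto nested affine sets, in the sense of Csiszár [14]. The next proof uses the standard convergence of the entropic flow to such a projection.

**Lemma 11.** *For every $\Gamma>0$, there are a matrix $B_c$ and disjoint intervals $I_j=[t_j,(1+\Gamma)t_j]$, with $0<t_0<\dots<t_{2k-1}$, such that the solution of*

$$\dot v=-\operatorname{diag}(v)B_c^TB_c(v-v^*),\qquad v(0)=\mathbf 1,\tag{19}$$

*exists for all time and satisfies $\|v(t)-V_j\|_1<1$ on $I_j$.*

*Proof.* Suppose that the rows of $B_c$ are positive multiples of $\log V_0,\dots,\log V_j$. Then $B_cV_j=B_cv^*$, and the Kullback–Leibler distance from $V_j$ to $v(t)$ has derivative $-\|B_c(v-V_j)\|^2$. Hence $v$ stays in a compact subset of the open orthant. By the invariance principle, every limit point $\bar v$ satisfies $B_c\bar v=B_cV_j$.

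Both $\log\bar v$ and $\log V_j$ lie in the row space of $B_c$. Therefore $(\log\bar v-\log V_j)^T(\bar v-V_j)=0$, which forces $\bar v=V_j$. Thus $v(t)\to V_j$ for any choice of the multiples.

Now add the rows one at a time. Give each new row a multiple so small that the strict inequalities on the earlier intervals persist, by continuous dependence. Then choose the new interval sufficiently late. □

Put $n=2k$, and choose one further interval $I_n=[t_n,(1+\Gamma)t_n]$ after the others. We combine three blocks:

- the clock;
- a chain with $m$ source pixels, $n$ links, $p=1$, $\zeta=1$, $0<q\le1$, $h_j=1/t_j$ for $j\le n$, and $h_{n+1}=0$;
- $k^2$ idle pixels, which occur in no equation and have initial and true value 1.

For the rest of this section, $x$, $x^*$, and $B$ refer to the combined system.

*Mark* the idle pixels and the odd links, and let $\chi$ be the indicator vector of the marked pixels. With $\delta=\epsilon/2$ and $y=\chi^Tx/\mathbf 1^Tx$, consider the flow

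$$\dot x_i=-\frac{x_i}{\psi_i}\big[B^TB(x-x^*)\big]_i,\qquad\psi_i=1+\chi_i\,\delta\,\frac{1+\delta y}{2+\delta y},\qquad x(0)=\mathbf 1.\tag{20}$$

Note that $1\le\psi_i\le2$. The clock is unmarked, so it follows (19) exactly. Lemma 5 bounds the chain, so the solution exists and is positive for all time.

**Lemma 12.** *For large $k$, one can choose $\lambda$, $q$, and $\Gamma$ so that (20) reaches a point with $z>1+\exp(c\sqrt k)$, where $c>0$.*

*Proof.* We first compare the denominators on consecutive intervals. By (10),

$$\log z(t)=q\lambda\int_0^t\phi_n,\tag{21}$$

so $z\le e$ before time $t_n$. Until then, the entries of the chain have sum $O(k)$. On $I_j$ with $j<n$, therefore,
$$y=\frac{k^2}{k^2+\mathbf 1^TV_j}+O(1/k).$$
For odd $j$, (18) shows that $y$ on $I_j$ exceeds $y$ on $I_{j-1}$ by at least a positive multiple of $k^{-1/2}$. On a marked pixel, $d\psi_i/dy\ge\delta^2/9$.

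Let $\pi_j$ be the minimum of $\psi$ for link $j$ on $I_j$, divided by its maximum on $I_{j-1}$. We have shown that

$$\pi_j\ge1+\theta\quad(j\text{ odd}),\qquad\pi_j=1\quad(j\text{ even}),\qquad\theta=c_0k^{-1/2}\le1.\tag{22}$$

The constant $c_0>0$ does not depend on $\lambda$, $q$, or $\Gamma$. We may thus choose
$$\lambda=(1+\theta)^{-1/4},\qquad R=\lambda^{-k},\qquad q=1/R,\qquad\Gamma=\frac{4kR}{1-\lambda}.$$
Then $\log R\asymp\sqrt k$. Suppose, for a contradiction, that $z\le1+R$ at all times, that is, $f_{n+1}\le1$. Put $\Phi_j=\int_{I_j}\phi_j$.

We claim that $\Phi_0\ge k$. If $\bar a\le1+\epsilon/4$ throughout $I_0$, then $r_0\ge1/2$ there, and $\Phi_0\ge\Gamma/2\ge k$. Otherwise, we use $\log\bar a(t)=\frac2{m\epsilon}\int_0^t\phi_0$. By (17), this integral reaches $4k$ by the end of $I_0$. At most 2 of it is accumulated before $t_0$, and the claim follows.

Next let $1\le j\le n$. By (10),
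$$\frac d{dt}(-\log u_j)=\frac{\lambda\phi_{j-1}-\phi_j}{\psi},$$
where $\psi$ is the factor for link $j$. All fluxes are nonnegative, and $\int_0^{t_j}\phi_j\le1$. Hence

$$-\log u_j(t_j)\ge\frac{\lambda\Phi_{j-1}}{\max_{I_{j-1}}\psi}-1.\tag{23}$$

If $u_j\le(1-\lambda)/2$ throughout $I_j$, then $r_j\ge(1-\lambda)/2$ there, because $f_{j+1}\le1$. In this case $\Phi_j\ge2kR$. Otherwise, $-\log u_j$ is below $\log(2/(1-\lambda))$ somewhere in $I_j$. It can fall by at most $\Phi_j/\min_{I_j}\psi$ on that interval. Combining the two cases with (23), we obtain

$$\Phi_j\ge\min\{2kR,\ \lambda\pi_j\Phi_{j-1}-b\},\qquad b=2+2\log\frac2{1-\lambda}.\tag{24}$$

For large $k$, we have $(1-\lambda)k\ge2b$, since the left side is of order $\sqrt k$ and $b=O(\log k)$. Suppose that $\Phi_{2i}\ge k\lambda^{-i}$ with $i<k$. Then (22) and (24) give $\Phi_{2i+1}\ge k\lambda^{-i-3}-b$, and then
$$\Phi_{2i+2}\ge k\lambda^{-i-2}-2b\ge k\lambda^{-i-1}.$$
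Here we used that all these lower bounds are at most $2kR$.

By induction, $\Phi_n\ge kR$. At the end of $I_n$, (21) then gives $\log z\ge\lambda k$. For large $k$, this exceeds $\log(1+R)=O(\sqrt k)$, which is a contradiction. □

**Theorem 13.** *Fix $w_1,w_2$ and $0<\epsilon\le1$, and let $C=+\infty$. There is $c>0$ such that, for arbitrarily large $N$, there is an exact problem in $N$ unknowns with*
$$1\le|A_{ij}|\le1+\epsilon,\qquad1\le X^*\le1+\epsilon,$$
*for which the iterates (4) from $X^0=\mathbf 1$ satisfy*
$$\frac1N\|X^t-X^*\|_1\ge\exp(cN^{1/4})\quad\text{for all sufficiently large }t.$$

*Proof.* Take the system of Lemma 12, adding a zero row if necessary so that $B$ has $2\rho$ rows. Let $S$ have $\rho$ rows equal to $\mathbf 1^T$ and $\rho$ rows equal to $(\mathbf 1+\delta\chi)^T$. Then

$$(S^TSx)_i=\rho\,(2\cdot\mathbf 1^Tx+\delta\chi^Tx)\,\psi_i.\tag{25}$$

For small $\eta>0$, define
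$$A=\begin{pmatrix}S+\eta B&-S+\eta B\\-S+\eta B&S+\eta B\end{pmatrix},\qquad X^*=\binom{x^*}{x^*}.$$
Here $N\asymp k^2$. As $\eta\to0$, the ratio of the largest to the smallest $|A_{ij}|$ tends to $1+\epsilon/2$. Multiplying $A$ and $Y$ by a common positive number does not change (4), so the entries can be brought into the required range.

Exchanging the two halves of the unknowns only permutes the equations, and hence $X^t=(x^t,x^t)$. On each half,
$$g=4\eta^2B^TB(x-x^*),\qquad d=WS^TSx+O(\eta),$$
uniformly on compact subsets of the open orthant.

Thus (4) is an Euler scheme with step $4\eta^2/W$ for the smooth vector field with components $-x_i[B^TB(x-x^*)]_i/(S^TSx)_i$, evaluated with error $O(\eta)$. By (25), this field is a positive scalar function times the field in (20), so the two have the same orbits. Euler's method converges on finite time intervals. For sufficiently small $\eta$, Lemma 12 therefore gives an iterate with $z>1+\exp(c\sqrt k)$.

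Finally, let $H$ be the matrix of step sizes on one half. Applying (6) to vectors $(x,x)$ gives $B^TB\preceq(4\eta^2H)^{-1}$. Hence Lemma 5 applies to the discrete chain, and $z$ never decreases. Dividing by $N\asymp k^2$ and reducing $c$ completes the proof. □

## 5. Consequences for Image Reconstruction

### 5.1. Reconstruction of a Prescribed Wrong Image

In a bounded box the error cannot be arbitrarily large, but the algorithm can still lose the image entirely.

**Theorem 14.** *Fix $w_1,w_2$ and $\epsilon>0$. There is an integer $m$ with the following property. For any distinct positive images $\zeta,\xi\in R^p$, of any size $p$, and any $\nu>0$, there is an exact problem with unit columns whose unknowns are two copies of $(a,u,z)\in R^m\times R^2\times R^p$, such that:*

*(i) the start differs from the true image only in $a$, by $\epsilon$ per pixel, and both have $z=\zeta$;*

*(ii) both copies satisfy $\|z^t-\xi\|\le\nu$ for all sufficiently large $t$.*

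*The upper bound may be $+\infty$ or any constant larger than $1+\epsilon$ and all entries of $\zeta$ and $\xi$.*

*Proof.* Use (12) with $n=2$, $m=\lceil E/\epsilon^2\rceil$, $h_3=0$, and $q=2(\xi-\zeta)/\|\xi-\zeta\|^2$. First let $C=+\infty$. Constants below may depend on $\zeta$ and $\xi$, but not on $h$ or $t$.

As long as $z\ge\frac12\min\{\zeta,\xi\}$, (15) shows that every output step size is $(2/W)(1+O(h))$. Since $\phi_2\ge0$, summing the steps gives $z_i^t-\zeta_i=(1+O(h))\Theta_t(\xi_i-\zeta_i)$ for a scalar $\Theta_t\ge0$. It follows that $f_3^t=2(1+O(h))\Theta_t$. As $0\le f_3\le2$, we obtain

$$z^t=\zeta+\tfrac12f_3^t(\xi-\zeta)+O(h).\tag{26}$$

For small $h$, this preserves the assumed lower bound on $z$. Thus (26) holds for all $t$ by induction.

On the interval of Lemma 8,
$$f_3^{t+1}-f_3^t=\tfrac14\tau_3h_2(2f_2-f_3^t)\ge\tfrac14\tau_3h_2(2-2Kh-f_3^t),$$
where $\tau_3\asymp1$. The interval has length of order $h^{-2}$, so $f_3\ge2-O(h)$ at its end. By Lemma 5, $f_3$ never decreases. Hence (26) proves (ii) for small $h$.

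Finally, (11) and (26) show that, for small $h$, the stated finite upper bounds are never reached. □

The initial distance in this theorem is $\epsilon\sqrt{2m}$, independently of $p$, $\zeta$, and $\xi$. The PL iterates stay within that distance of the true image on the same problem.

### 5.2. Ill-Posed Problems

An iteration is a regularization method if some stopping rule makes its output converge to the true image as the noise level tends to zero, for all data within that noise level [15]. For an integral operator, (4) is defined by splitting the kernel and replacing transposes by adjoints.

**Theorem 15.** *Fix $w_1,w_2$ and $\epsilon>0$, and let $C=+\infty$. There are a countable pixel set with a finite measure, an injective Hilbert–Schmidt operator $\mathcal A:L^2\to\ell^2$ whose kernel has unit columns, and a true image $1\le X^*\le1+\epsilon$ such that, with exact data and $X^0=\mathbf 1$,*
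$$\|X^t-X^*\|_{L^1}\to\infty.$$
*Consequently, no stopping rule makes (4) from this start a regularization method for $\mathcal A$.*

*Proof.* Fix $n=2$ and a suitable $m$ in Theorem 9, so that $N$ is fixed. By part (ii), for each $l\ge1$ there is a problem of the form (12) whose $\ell^1$ error exceeds $4^l$ at all times $t\ge T_l$. We may take $T_1<T_2<\cdots$.

Raise $h_{n+1}$ from zero to a small positive value, readjusting the $s_i$. The resulting matrix $A_l$ is injective and has unit columns. Each iterate depends continuously on $h_{n+1}$, so we can keep the error above $4^l$ for $T_l\le t\le T_{l+1}$.

Take one block of $N$ pixels for each $l$, and give each of its pixels measure $2^{-l}$. Use the block diagonal kernel with blocks $A_l$, so that
$$(\mathcal AX)_l=2^{-l}A_lX_l,\qquad(\mathcal A^*r)_l=A_l^Tr_l.$$
This operator is injective, and its squared Hilbert–Schmidt norm is $N\sum_l2^{-l}<\infty$. On block $l$, the factor $2^{-l}$ cancels between $g$ and $d$, so the block follows its own finite iteration. The $L^1$ error thus exceeds $2^l$ on $[T_l,T_{l+1}]$ and tends to infinity.

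No iterate equals $X^*$, since $X^*$ is a fixed point. Hence $\inf_t\|X^t-X^*\|_{L^1}>0$, and the same holds in $L^2$. Exact data are admissible at every noise level, so no stopping rule can give convergence. □

## 6. Conclusion

We have shown that, for signed matrices with unit columns, the bounds on the iterates that follow from the decrease of the cost are optimal up to a constant factor, already with eight unknowns. The Kullback–Leibler stability of ISRA extends to matrices with entries $\pm1$ when the weights are equal. In high dimension, however, no bound on the error survives an arbitrarily small spread in the sizes of the entries. These results are consistent with the convergence theorem of [6]: at full column rank, in finite dimension, the iterates eventually return.

Our examples are worst cases and need many iterations. They make no claim about random matrices or tomographic systems. We do not know whether the exponent $1/4$ in Theorem 13 is optimal.
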